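# Exact data-based conditions for contraction in a quadratic norm with overshoot near one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, De Persis and Tesi gave semidefinite programs that suffice to make an unknown system $\dot x=AZ(x)+Bu$ contractive in a constant metric, when the known dictionary $Z$ has a bounded Jacobian and its sample matrix has full row rank. Under the same rank condition we give convex conditions, with one matrix inequality per state, that are also necessary, up to an arbitrarily small loss in rate. For noise-free data the controller is static, and only the derivative of the unactuated dynamics along the actuated directions must be bounded. For energy-bounded noise and a bounded Jacobian, we characterize the quadratic norms in which all systems consistent with the data can be made to contract, under every additive input, with overshoot arbitrarily close to one. Necessity holds against nonlinear, time-varying, dynamic controllers that know the model. Sufficiency uses one explicit periodic controller. Allowing the small overshoot can raise the tolerable noise level by any factor. The characterization extends to remainders in a reproducing kernel Hilbert space.

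## I. Introduction

Direct data-driven control turns experimental samples into a feedback law, typically through a convex program. For linear systems the programs are known to be lossless: if they fail, the data do not support quadratic stabilization by any gain [2]–[5]. For nonlinear systems most programs are only sufficient, and a failure may be due either to the data or to the method.

This paper studies that question for contraction [6], a property that underlies entrainment and integral control. Hu, De Persis and Tesi [1] enforce it by a feedback $u=KZ(x)$, from noise-free data in their Theorem 1 and from noisy data in their Theorem 3. Their design replaces the dictionary by a Lipschitz bound, handles the noise with one multiplier for all states, and fixes the form of the controller.

The last restriction is the hardest to remove. Linear theory supplies a robust gain at each state, but these gains need not form the Jacobian of any feedback. When $B$ is known, a large constant gain avoids the difficulty. When $B$ is uncertain, large gains generally destroy a common metric.

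*Contribution and related works.* We keep the rank condition of [1] and prove the following, with an arbitrarily small loss in rate.

1. For noise-free data, a convex condition is necessary and sufficient for contraction in a constant metric. It needs a weaker growth bound than [1] and gives $K$ in closed form (Theorem 1).
2. For noisy data and a bounded Jacobian, a convex condition is necessary and sufficient for contraction in a common quadratic norm with overshoot arbitrarily close to one (Theorem 2). This is the main result. A periodic compensator applies a large gain along the *true* input directions, so no integrability condition arises.
3. Theorem 2 can tolerate arbitrarily more noise than any design that certifies a common constant metric (Proposition 1).
4. Theorem 2 extends to kernel remainders (Theorem 3), a case left open in [1].

The model-based antecedent of our necessary condition is the control contraction metric condition of Manchester and Slotine [7]. They bypass integrability by integrating gains along paths to a reference trajectory of the model. Necessary and sufficient conditions for known Lur'e systems and neural networks, in terms of classes of nonlinearities, appear in [8], [9]. The closest exact data-based result we know concerns absolute stabilization of Lur'e systems by linear gains from noise-free data [10]. Contraction from noisy data is analyzed in [11] and designed for polynomial systems in [12], [13]. The state-dependent metrics of [13] are outside our scope. Vertex-wise conditions for data-driven gain scheduling appear in [14].

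The controller of Theorem 1 is a form of incremental backstepping [15]. That of Theorem 2 borrows Lie bracket averaging [16], its use against unknown control directions by Scheinker and Krstić [17], and probing by linear periodic controllers [18]. The feedback of [17] gives semiglobal practical stability. Our compensator is linear, which yields an incremental estimate that is uniform in the state and in external inputs. This uniformity is what allows a matching converse.

*Outline.* Section II states the problem. Sections III, IV and V treat noise-free data, noisy data and remainders. The Appendix recalls two classical facts.

*Notation.* We write $\operatorname{Sym}(M)=M+M^\top$, $M^\dagger$ for the pseudoinverse, $\star$ for a block fixed by symmetry, and $e_i$ for coordinate vectors. For $P\succ0$ we set $|v|_P^2=v^\top P^{-1}v$. Blocks of size zero are omitted.

## II. Set-up and problem formulation

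The plant is
$$\dot x=f(x)+Bu+w,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$
where $f\in C^1$ and $B$ are unknown and $w$ is an external input. A nonempty set $\mathcal X\subseteq\mathbb R^n$ is given.

**Assumption 1.** $f=AZ$ for some $A\in\mathbb R^{n\times s}$, where $Z(x)=[x^\top\ Q(x)^\top]^\top$ is a known $C^1$ function.

We write $J=\partial Z/\partial x$, so that $[I_n\ 0]J=I_n$.

*Dataset.* The matrices $U_0,Z_0,X_1$ have as columns $T$ samples $u_i$, $Z(x_i)$, $\dot x_i$, taken from one or more experiments. For a known $N\succeq0$, the true system belongs to
$$\mathcal S_N=\{(A,B):\ DD^\top\preceq N,\ \text{where } D=X_1-AZ_0-BU_0\}.$$
We call $D$ the residual of $(A,B)$. Noise-free data correspond to $N=0$, and the noise model of [1] to $N=E\Delta\Delta^\top E^\top$.

**Assumption 2.** $Z_0$ has full row rank.

The programs of [1] require this too. We set
$$\Pi=I-Z_0^\dagger Z_0,\qquad \hat A=X_1Z_0^\dagger,\qquad \hat B=X_1\Pi .$$

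*Problem.* A controller is a system of any finite order, possibly zero,
$$\dot\eta=g(t,x,\eta),\qquad u=k(t,x,\eta).\tag{2}$$
Here $g$, $k$ and their Jacobians in $(x,\eta)$ are continuous, and the $\eta$-equation is forward complete for each constant $x$.

**Definition 1.** Let $\mathcal P\succ0$, $\beta>0$ and $c\ge1$. The controller *enforces contraction* on $\mathcal X$ with matrix $\mathcal P$, rate $\beta$ and overshoot $c$ if the following holds. For every continuous $w$ and every solution of (1), (2) with $x(t)\in\mathcal X$ on $[t_0,t_1]$, all solutions $\delta=(\delta_x,\delta_\eta)$ of the variational equation satisfy
$$|\delta(t_1)|_{\mathcal P}\le c\,e^{-\beta(t_1-t_0)/2}\,|\delta(t_0)|_{\mathcal P}.\tag{3}$$

A suitable $w$ holds $x$ at any chosen point. Hence, for $c=1$, the definition is equivalent to
$$\operatorname{Sym}(\mathcal A\mathcal P)+\beta\mathcal P\preceq0\quad\text{for all }t,\eta\text{ and all }x\in\mathcal X,\tag{4}$$
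where $\mathcal A$ is the closed-loop Jacobian. For $u=KZ(x)$ this is exponential contractivity as defined in [1].

Our converse statements use the following benchmark.

**Definition 2.** A matrix $P\succ0$ is *attainable* at rate $\beta$ for a plant if, for every $c>1$, some controller enforces contraction on $\mathcal X$ with rate $\beta$, overshoot $c$ and a matrix $\mathcal P$ whose leading $n\times n$ block is $P$.

The controller in Definition 2 may depend on $c$ and on the plant.

## III. Control design

### A. Directions that the input cannot affect

No controller acts directly on $p^\top x$ when $B^\top p=0$. The data describe such directions through the quadratic form
$$q(p,a)=p^\top Np-|X_1^\top p-Z_0^\top a|^2 .$$

**Lemma 1.** *Let $\mathcal S_N\ne\emptyset$, $p\neq0$ and $q(p,a)\ge0$. Then some $(A,B)\in\mathcal S_N$ satisfies $A^\top p=a$ and $B^\top p=0$.*

*Proof.* Let $W=[Z_0^\top\ U_0^\top]^\top$, $\Pi_W=I-W^\dagger W$ and $N'=N-X_1\Pi_WX_1^\top$. The residuals are exactly the matrices $X_1\Pi_W+R$ with $R\Pi_W=0$. The corresponding pair lies in $\mathcal S_N$ if and only if $RR^\top\preceq N'$. In particular $N'\succeq0$.

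Put $y=(I-\Pi_W)X_1^\top p-Z_0^\top a$. Then $\Pi_Wy=0$, and $q(p,a)\ge0$ reads $|y|^2\le p^\top N'p$. Take $R=N'py^\top/(p^\top N'p)$, or $R=0$ if the denominator vanishes. Then $R\Pi_W=0$ and $R^\top p=y$, and the Cauchy–Schwarz inequality gives $RR^\top\preceq N'$.

A pair with this residual satisfies $W^\top[A\ B]^\top p=Z_0^\top a$. Thus $h=(a,0)-[A\ B]^\top p$ lies in $\ker W^\top$. Adding $ph^\top/|p|^2$ to $[A\ B]$ preserves the residual and gives the required pair. ∎

The next lemma shows that a vanishing overshoot is of no help in these directions.

**Lemma 2.** *If $P$ is attainable at rate $\beta$ for (1), then*
$$2p^\top\frac{\partial f}{\partial x}(x)Pp+\beta p^\top Pp\le0\quad\text{for all }x\in\mathcal X,\ p\in\ker B^\top .$$

*Proof.* Fix $\bar x\in\mathcal X$ and $p\in\ker B^\top$ with $p^\top Pp=1$. Let $F=\frac{\partial f}{\partial x}(\bar x)$, and choose $C$ with $|p^\top Fv|\le C|v|_P$ for all $v$.

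For $c\in(1,2]$ take a controller as in Definition 2. Solve $\dot\eta=g(t,\bar x,\eta)$ on $[0,\infty)$ and set $w=-f(\bar x)-Bk(t,\bar x,\eta)$. Then $(\bar x,\eta)$ is a closed-loop solution.

Start the variational equation at $\delta(0)=\mathcal P(p,0)$, so that $|\delta(0)|_{\mathcal P}=1$ and $\delta_x(0)=Pp$. The function $y=p^\top\delta_x$ satisfies $y(0)=1$, $\dot y=p^\top F\delta_x$ and
$$y\le|\delta_x|_P\le|\delta|_{\mathcal P}\le ce^{-\beta t/2}.$$
Hence $y\ge1-2Ct$, and
$$|\delta_x-Pp|_P^2=|\delta_x|_P^2-2y+1\le c^2-1+4Ct .$$
Integrating $\dot y$ now gives
$$ce^{-\beta t/2}\ge1+t\,p^\top FPp-Ct\sqrt{c^2-1+4Ct}.$$
This inequality does not involve the controller. Let $c\downarrow1$, subtract $1$, divide by $t$ and let $t\downarrow0$. We obtain $p^\top FPp\le-\beta/2$. ∎

### B. Contractivity from noise-free data

Let the columns of $V$ and $H$ be orthonormal bases of $\operatorname{im}\hat B$ and $\ker\hat B^\top$. For $N=0$ we have $\hat B=BU_0\Pi$, so $V$ spans the directions that the data show to be actuated.

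**Theorem 1.** *Let Assumptions 1 and 2 hold, with $N=0$ and $\beta>0$. Consider the condition on $P\succ0$*
$$\begin{bmatrix}H^\top\big(\operatorname{Sym}(\hat AJ(x)P)+\beta P\big)H&H^\top\hat AJ(x)V\\ \star&-I\end{bmatrix}\preceq0\quad\text{for all }x\in\mathcal X.\tag{5}$$

*(a) Suppose (5) holds. Put $\Lambda=V^\top P^{-1}V$ and*
$$L=-\Lambda^{-1}\Big(V^\top P^{-1}\hat A+\tfrac12(\Lambda^{-1}+\beta I)V^\top P^{-1}[I_n\ 0]\Big),\qquad K=U_0(Z_0^\dagger+\hat B^\dagger VL).$$
*Then $u=KZ(x)$ enforces contraction on $\mathcal X$ with matrix $P$, rate $\beta$ and overshoot $1$, for every system in $\mathcal S_0$.*

*(b) Suppose $H^\top\hat AJV$ is bounded on $\mathcal X$ and each system in $\mathcal S_0$ has some matrix attainable at rate $\beta$. Then (5) is feasible at every rate $\beta'\in(0,\beta)$.*

*Proof.* (a) Since $\operatorname{im}\hat B^\dagger\subseteq\operatorname{im}\Pi$, we have $Z_0\hat B^\dagger=0$ and $X_1\hat B^\dagger=VV^\top$. Therefore every $(A,B)\in\mathcal S_0$ satisfies
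$$A+BK=X_1(Z_0^\dagger+\hat B^\dagger VL)=\hat A+VL .$$
The closed-loop Jacobian $F=(\hat A+VL)J$ obeys
$$H^\top F=H^\top\hat AJ,\qquad V^\top P^{-1}F=-\tfrac12(\Lambda^{-1}+\beta I)V^\top P^{-1}.$$
Apply the congruence by the invertible matrix $[H\ \ P^{-1}V]$ to $\operatorname{Sym}(FP)+\beta P$. The first diagonal block is that of (5). The off-diagonal block is $H^\top\hat AJV$, because $V^\top H=0$. The last block is $-(\Lambda^{-1}+\beta I)\Lambda+\beta\Lambda=-I$. Thus (5) is equivalent to (4).

(b) Let $B$ be the true input matrix, and set $B^\circ=VV^\top B$ and $A^\circ=\hat A-B^\circ U_0Z_0^\dagger$. Then
$$A^\circ Z_0+B^\circ U_0=X_1(I-\Pi)+VV^\top\hat B=X_1,$$
so $(A^\circ,B^\circ)\in\mathcal S_0$. Moreover $H^\top B^\circ=0$ and $H^\top A^\circ=H^\top\hat A$. If $P^\circ$ is attainable for this system, Lemma 2 gives
$$H^\top\big(\operatorname{Sym}(\hat AJP^\circ)+\beta P^\circ\big)H\preceq0\quad\text{on }\mathcal X .$$
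With $P=\lambda P^\circ$ and rate $\beta'$, the first block of (5) is at most $-\lambda(\beta-\beta')H^\top P^\circ H$. The off-diagonal block is bounded, so (5) holds for large $\lambda$. ∎

### C. Discussion and an example

*Relation to [1].* The hypotheses of [1, Theorem 1] make $J$ bounded on $\mathcal X$. By part (b), (5) is feasible at some rate whenever that theorem applies.

*On Assumption 2.* Suppose $a^\top Z_0=0$ and $v=J(\bar x)^\top a\ne0$ for some $\bar x\in\mathcal X$. Replacing $A$ by $A+\lambda va^\top$ preserves the residual and raises the trace of the closed-loop Jacobian at $\bar x$ by $\lambda|v|^2$. By Liouville's formula, no controller satisfies (3) with one $c$ for all $\lambda$. The assumption is thus necessary, unless a nontrivial combination of the entries of $Z$ has zero gradient throughout $\mathcal X$.

**Example 1.** Consider the surge model
$$\dot x_1=-x_2-\tfrac32x_1^2-\tfrac12x_1^3,\qquad \dot x_2=u,$$
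with $Q=(x_1^2,x_1^3,x_2^2,x_2^3)$. In [1] it is made contractive on $[-1,1]\times[-0.1,0.1]$, and the Lipschitz bound used there fails on $\mathbb R^2$.

For any noise-free data with $[Z_0^\top\ U_0^\top]^\top$ of full row rank, we can take $H=e_1$ and $V=e_2$. On $\mathcal X=\mathbb R^2$, (5) reduces to $(3+\beta)P_{11}+1\le2P_{12}$. The choice $\beta=2$, $P=\left[\begin{smallmatrix}1&3\\3&10\end{smallmatrix}\right]$ gives the globally contracting feedback
$$u=\tfrac92(x_1-x_2-x_1^2)-\tfrac32x_1^3 .$$

## IV. Contractivity with noisy data

### A. The condition and the controller

Consider the following condition: for each $x\in\mathcal X$ there is $\mu(x)\ge0$ with
$$\begin{bmatrix}\beta P+\mu(x)(N-X_1X_1^\top)&\star\\ J(x)P+\mu(x)Z_0X_1^\top&-\mu(x)Z_0Z_0^\top\end{bmatrix}\preceq0.\tag{6}$$
For fixed $\beta$ it is convex in $(P,\mu(\cdot))$. The quadratic form of this matrix at $(p,a)$ is
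$$2a^\top J(x)Pp+\beta p^\top Pp+\mu(x)q(p,a).\tag{7}$$

Let the columns of $\Omega\in\mathbb R^{T\times\ell}$ be an orthonormal basis of $\operatorname{im}(\Pi U_0^\top)$. Then $\ell\le m$, $Z_0\Omega=0$ and $U_0\Omega\Omega^\top=U_0\Pi$. We apply
$$u=U_0\big(Z_0^\dagger Z(x)+\Omega v\big).\tag{8}$$
The signal $v$ is the output of the linear periodic compensator
$$\begin{aligned}v_j&=-\kappa\eta_j+\sum_{i=1}^n\sqrt{2\omega_{ij}}\,\cos(\omega_{ij}t)\,(P^{-1}x)_i,\\ \dot\eta_j&=-\frac{\kappa^2}{\gamma}\eta_j+\kappa\sum_{i=1}^n\sqrt{2\omega_{ij}}\,\sin(\omega_{ij}t)\,x_i,\end{aligned}\tag{9}$$
where $j=1,\dots,\ell$, $\omega_{ij}=(i+n(j-1))\omega$, and $\gamma,\kappa,\omega>0$. The cosines probe the plant and the sines demodulate its response. On average, this multiplies $P^{-1}x$ by the transpose of the unknown matrix through which $v$ acts.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $J$ be bounded on $\mathcal X$, and let $P\succ0$ and $0<\beta'<\beta$.*

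*(a) Suppose (6) holds at rate $\beta$. For every $c>1$ there are $\gamma,\kappa,\omega$ such that (8), (9) enforces contraction on $\mathcal X$ with matrix $\operatorname{diag}(P,I_\ell)$, rate $\beta'$ and overshoot $c$, for every system in $\mathcal S_N$.*

*(b) If $P$ is attainable at rate $\beta$ for every system in $\mathcal S_N$, then (6) holds at rate $\beta'$.*

In particular, (6) is feasible at some rate whenever [1, Theorem 3] applies. The proof of (a) rests on the following property of the compensator.

**Lemma 3.** *Let $P\succ0$, $0<\beta'<\beta$ and $c>1$. Let $\mathcal F\subset\mathbb R^{n\times n}\times\mathbb R^{n\times\ell}$ be compact, with*
$$2p^\top FPp+\beta p^\top Pp\le0\quad\text{whenever }(F,G)\in\mathcal F,\ G^\top p=0.\tag{10}$$
*Then there are $\gamma,\kappa,\omega$ with the following property. For every constant $G$ and continuous $F(\cdot)$ with $(F(t),G)\in\mathcal F$, the solutions $\delta=(x,\eta)$ of $\dot x=F(t)x+Gv$ and (9) satisfy (3) with $\mathcal P=\operatorname{diag}(P,I_\ell)$ and rate $\beta'$.*

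*Proof.* Fix $\beta'<\beta_2<\beta_1<\beta$. We choose $\gamma$, $\kappa$ and $\omega$ in this order. All bounds are uniform in $t$ and over $\mathcal F$.

*Step 1: choice of $\gamma$.* There is $\gamma>0$ such that
$$\operatorname{Sym}(FP)+\beta_1P\preceq\gamma GG^\top\quad\text{on }\mathcal F.\tag{11}$$
Otherwise, for each integer $r$ there are $(F_r,G_r)\in\mathcal F$ and a unit vector $p_r$ with
$$p_r^\top(\operatorname{Sym}(F_rP)+\beta_1P)p_r>r|G_r^\top p_r|^2 .$$
A limit point has $G^\top p=0$ and $p^\top(\operatorname{Sym}(FP)+\beta_1P)p\ge0$, contrary to (10).

*Step 2: choice of $\kappa$.* Put $L=\gamma G^\top P^{-1}$ and
$$\bar{\mathcal A}=\begin{bmatrix}F&-\kappa G\\ \kappa G^\top P^{-1}&-\frac{\kappa^2}{\gamma}I\end{bmatrix},\qquad R=\begin{bmatrix}I&0\\ \kappa^{-1}L&I\end{bmatrix}.$$
Then
$$R^{-1}\bar{\mathcal A}R=\begin{bmatrix}F-GL&-\kappa G\\ -\kappa^{-1}L(F-GL)&LG-\frac{\kappa^2}{\gamma}I\end{bmatrix}.$$
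Along $\dot\chi=R^{-1}\bar{\mathcal A}R\chi$, with $y=G^\top P^{-1}\chi_1$, we have
$$\begin{aligned}\frac{d}{dt}|\chi|_{\mathcal P}^2={}&2\chi_1^\top P^{-1}F\chi_1-2\gamma|y|^2-2\kappa y^\top\chi_2-\frac{2\kappa^2}{\gamma}|\chi_2|^2\\&+2\chi_2^\top LG\chi_2-\frac2\kappa\chi_2^\top L(F-GL)\chi_1 .\end{aligned}$$
By (11), the first term is at most $-\beta_1|\chi_1|_P^2+\gamma|y|^2$. The third is at most $\gamma|y|^2+\kappa^2|\chi_2|^2/\gamma$. Hence, with $C$ independent of $\kappa$,
$$\frac{d}{dt}|\chi|_{\mathcal P}^2\le-\beta_1|\chi_1|_P^2-\Big(\frac{\kappa^2}{\gamma}-C\Big)|\chi_2|^2+\frac C\kappa|\chi|_{\mathcal P}^2 .$$
Fix $\kappa$ so large that the right side is at most $-\beta_2|\chi|_{\mathcal P}^2$, and that $R$ and $R^{-1}$ have norm at most $c^{1/4}$ with respect to $|\cdot|_{\mathcal P}$.

*Step 3: choice of $\omega$.* For $h=i+n(j-1)$ define
$$C_h=\begin{bmatrix}Ge_je_i^\top P^{-1}&0\\0&0\end{bmatrix},\quad S_h=\begin{bmatrix}0&0\\ \kappa e_je_i^\top&0\end{bmatrix},\quad \mathcal A_0=\begin{bmatrix}F&-\kappa G\\0&-\frac{\kappa^2}{\gamma}I\end{bmatrix}.$$
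The closed loop is $\dot\delta=(\mathcal A_0+\sqrt\omega\,\Psi(\omega t))\delta$, where
$$\Psi(\theta)=\sum_h\sqrt{2h}\,(C_h\cos h\theta+S_h\sin h\theta).$$
A primitive of $\Psi$ is $\Phi_1(\theta)=\sum_h\sqrt{2/h}\,(C_h\sin h\theta-S_h\cos h\theta)$. The frequencies are distinct and $C_hS_h=0$, so the mean of $\Psi\Phi_1$ is
$$\bar\Psi=\sum_h(S_hC_h-C_hS_h)=\begin{bmatrix}0&0\\ \kappa G^\top P^{-1}&0\end{bmatrix}=\bar{\mathcal A}-\mathcal A_0 .$$
Thus $\Phi_2(\theta)=\int_0^\theta(\Psi\Phi_1-\bar\Psi)$ is periodic. Put
$$\Phi(t)=I+\omega^{-1/2}\Phi_1(\omega t)+\omega^{-1}\Phi_2(\omega t).$$
Since $\dot\Phi=\sqrt\omega\,\Psi+\Psi\Phi_1-\bar\Psi$, we get
$$(\mathcal A_0+\sqrt\omega\,\Psi)\Phi-\dot\Phi=\mathcal A_0\Phi+\bar\Psi+\omega^{-1/2}\Psi\Phi_2 .$$
For large $\omega$ the matrix $\Phi$ is invertible, and the substitution $\delta=\Phi(t)R\chi$ gives
$$\dot\chi=\big(R^{-1}\bar{\mathcal A}R+O(\omega^{-1/2})\big)\chi .$$
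No derivative of $F$ occurs, because $\Phi R$ does not depend on $F$. By Step 2, for large $\omega$,
$$\frac{d}{dt}|\chi|_{\mathcal P}^2\le-\beta'|\chi|_{\mathcal P}^2,\tag{12}$$
and $\Phi(t)$ and $\Phi(t)^{-1}$ have norm at most $c^{1/4}$. Returning to $\delta$ gives (3). ∎

*Proof of Theorem 2.* (a) Under (8), a system with residual $D$ becomes
$$\dot x=A_DZ(x)+G_Dv+w,\qquad A_D=(X_1-D)Z_0^\dagger,\quad G_D=(X_1-D)\Omega .$$
Since $(X_1-D)\Pi=BU_0\Pi=G_D\Omega^\top$, we have $X_1-D=A_DZ_0+G_D\Omega^\top$. Therefore
$$G_D^\top p=0\quad\Longrightarrow\quad X_1^\top p-Z_0^\top A_D^\top p=D^\top p.\tag{13}$$

Let $\mathcal F$ consist of the pairs $(A_D\bar J,G_D)$, where $\bar J$ lies in the closure of $J(\mathcal X)$ and $D$ is the residual of a system in $\mathcal S_N$. These residuals form the intersection of an affine subspace with a compact set, so $\mathcal F$ is compact.

If $G_D^\top p=0$, then (13) gives $q(p,A_D^\top p)\ge0$. Evaluating (7) at $a=A_D^\top p$ proves (10) for $\bar J\in J(\mathcal X)$, and continuity extends it to the closure. Because (9) is linear, the closed-loop variational equation is the system of Lemma 3 with $F(t)=A_DJ(x(t))$ and $G=G_D$. The claim follows.

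(b) Fix $x\in\mathcal X$, and let $(p,a)\ne0$ satisfy $q(p,a)\ge0$. Assumption 2 forces $p\neq0$. Apply Lemma 2 to the system supplied by Lemma 1. This gives $2a^\top J(x)Pp+\beta p^\top Pp\le0$, and hence
$$2a^\top J(x)Pp+\beta'p^\top Pp<0 .$$
Fact 1 in the Appendix yields $\mu(x)\ge0$ for which (6) holds strictly at rate $\beta'$. ∎

### B. Discussion

*Reduction to a finite program.* For fixed $P$, (6) is affine in $(J,\mu)$. It therefore suffices to impose it at the vertices of a polytope containing $J(\mathcal X)$, with one multiplier per vertex.

Nothing is lost with a tight enough polytope. Indeed, if (6) holds, then $q\ge0$ implies $2a^\top\bar JPp+\beta p^\top Pp\le0$ for every $\bar J$ in the closed convex hull of $J(\mathcal X)$. By Fact 1, the inequality at rate $\beta'$ is strictly feasible on this compact hull, and hence on a neighbourhood of it. The number of vertices may be exponential in the size of the dictionary.

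*On asymptotic properties.* Let $\mathcal X=\mathbb R^n$ and let $w$ be continuous and bounded on $\mathbb R$. Apply the linear substitution $(x,\eta)=\Phi(t)R\chi$ to the closed loop itself. By (12) and Fact 2, all solutions converge exponentially to a unique bounded solution.

If $Z(0)=0$ and $w=0$, that solution is the origin, and the probing signal decays exponentially. For constant $w$ in general, it is periodic and the probing persists, with amplitude of order $\sqrt\omega\,|x|$. This demand on the actuators is the practical cost of Theorem 2.

### C. Comparison with constant metrics

The next result shows that $c>1$ cannot be replaced by $c=1$ in Theorem 2. It also shows that the gain over [1, Theorem 3] is unbounded.

**Proposition 1.** *Let $Z=(x_1,x_2,\sin x_1)$, $\mathcal X=\mathbb R^2$ and $\varrho\in(0,\frac12)$. There is a dataset satisfying Assumption 2 with both of the following properties.*

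*(i) For $N=\frac14e_1e_1^\top$, condition (6) holds for some $P\succ0$ and $\beta>0$.*

*(ii) For $N=\varrho^2e_1e_1^\top$, no controller (2) enforces contraction with overshoot $1$ and one matrix $\mathcal P$ for all systems in $\mathcal S_N$.*

*Proof.* Fix $0<\varepsilon<\varrho^4/16$ and consider
$$\dot x_1=\tfrac{1+\varepsilon}2x_1+\tfrac{1-\varepsilon}2\sin x_1+u,\qquad\dot x_2=u .$$
Its Jacobian is $\operatorname{diag}(\theta,0)$, where $\theta(x_1)\in[\varepsilon,1]$, $\theta(0)=1$ and $\theta(\pi)=\varepsilon$. Take one exact sample at $x=0$ with $u=1$. Add $M$ exact samples with $u=0$ at each of $(\pi,0)$, $(0,1)$ and $(\pi/2,0)$. Then $\hat A=A$, $\hat B\hat B^\top=BB^\top$ with $B=(1,1)^\top$, and $(Z_0Z_0^\top)^{-1}=O(1/M)$.

(i) For $\mu>0$, a Schur complement turns (6) into
$$\operatorname{Sym}(\hat AJP)+\mu(N-\hat B\hat B^\top)+\beta P+\mu^{-1}PJ^\top(Z_0Z_0^\top)^{-1}JP\preceq0 .$$
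Take $\mu=\theta$ and $P=\left[\begin{smallmatrix}1/4&1\\1&5\end{smallmatrix}\right]$. The first two terms sum to $-\theta\operatorname{diag}(\frac14,1)\preceq-\frac\varepsilon4I$. The inequality therefore holds for small $\beta$ and large $M$.

(ii) The set $\mathcal S_N$ contains the systems $(A,(b,1)^\top)$ with $b=1\pm\varrho$. Suppose that (4) holds for both. Let $P$ and $Y$ be the upper and lower blocks of the first block column of $\mathcal P$. Put $\tilde k(x)=k(0,x,YP^{-1}x)$, with partial derivatives $k_1,k_2$. The leading block of (4) gives
$$\theta p_1(Pp)_1+(bp_1+p_2)[k_1\ k_2]Pp<0\quad\text{for all }p\ne0.\tag{14}$$

The choice $p=(1,-b)$ shows that $P_{12}>0$ and that $r=P_{11}/P_{12}$ lies in $(0,1-\varrho)$. Next take $p=(1,\tau-r)$, for which $Pp=(P_{12}\tau,\ P_{22}\tau-\det P/P_{12})$. Define
$$\alpha=\frac{k_2\det P}{\theta P_{12}^2},\qquad\zeta=-\frac{k_1P_{12}+k_2P_{22}}{\theta P_{12}},\qquad b_\pm=1\pm\varrho-r>0 .$$
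Then (14) reads
$$\zeta\tau^2+(\alpha+\zeta b_\pm-1)\tau+\alpha b_\pm>0\quad\text{for all }\tau\in\mathbb R .$$
Thus $\alpha>0$, $\zeta\ge0$ and the discriminant is nonpositive, that is,
$$(1-\sqrt\alpha)^2\le\zeta b_\pm\le(1+\sqrt\alpha)^2.\tag{15}$$
If $\zeta=0$, then $\alpha=1$. If $\zeta>0$, then (15) gives
$$\varrho\le\frac{b_+-b_-}{b_++b_-}\le\frac{2\sqrt\alpha}{1+\alpha}.$$
In both cases $\varrho^2/4\le\alpha\le4/\varrho^2$ at every $x$.

By (15), $\zeta$ is bounded as well. Hence $k_1$ is bounded, and so is $\tilde k(0,x_2)-\tilde k(\pi,x_2)$. But the derivative of this difference in $x_2$ is everywhere at least
$$\frac{P_{12}^2}{\det P}\Big(\frac{\varrho^2}4-\frac{4\varepsilon}{\varrho^2}\Big)>0,$$
a contradiction. ∎

## V. An extension to kernel remainders

The compensator (9) does not use the dictionary, which allows us to relax Assumption 1. Let $\mathsf K$ be a $C^2$ positive semidefinite kernel on $\mathbb R^n$, with reproducing kernel Hilbert space $\mathcal H$. Every $h\in\mathcal H$ is $C^1$, and $\partial_jh(x)=\langle h,\partial_{x_j}\mathsf K(x,\cdot)\rangle$ [19, Section 4.3].

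Call a plant with $f=AZ+d$ *consistent* if $d_1,\dots,d_n\in\mathcal H$, their Gram matrix satisfies $[\langle d_i,d_j\rangle]\preceq N$, and
$$X_1-AZ_0-BU_0=[d(x_0)\ \cdots\ d(x_{T-1})].$$
Here $x_0,\dots,x_{T-1}$ are the sampled states. Assume that $\mathsf K_0=[\mathsf K(x_i,x_j)]$ is positive definite. Let $J_{\mathsf K}(x)$ be the Jacobian of the vector $(\mathsf K(x_i,x))_i$, and set
$$\Gamma_0(x)=\frac{\partial^2\mathsf K}{\partial x\,\partial y}(x,y)\Big|_{y=x},\qquad\Gamma=\Gamma_0-J_{\mathsf K}^\top\mathsf K_0^{-1}J_{\mathsf K}.$$

We replace (6) by the following condition. For each $x\in\mathcal X$ there is $\mu(x)\ge0$ such that, for all $(p,a,z)\in\mathbb R^{n+s+n}$ and with $\epsilon=X_1^\top p-Z_0^\top a$,
$$2\big(a^\top J+\epsilon^\top\mathsf K_0^{-1}J_{\mathsf K}+z^\top\Gamma^{1/2}\big)Pp+\beta p^\top Pp+\mu\big(p^\top Np-\epsilon^\top\mathsf K_0^{-1}\epsilon-|z|^2\big)\le0.\tag{16}$$
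At each $x$ this is a linear matrix inequality of size $2n+s$ in $(P,\mu)$.

**Theorem 3.** *Let the true plant be consistent, let Assumption 2 hold, let $\mathsf K_0\succ0$, and let $J$ and $\Gamma_0$ be bounded on $\mathcal X$. Then both parts of Theorem 2 hold with (16) in place of (6) and the consistent plants in place of $\mathcal S_N$.*

*Proof.* Fix $x$. Let $g_j$ be the component of $\partial_{x_j}\mathsf K(x,\cdot)$ orthogonal to all the functions $\mathsf K(x_i,\cdot)$. The Gram matrix of $g=(g_j)$ is $\Gamma(x)$. Hence $\psi=(\Gamma^{1/2})^\dagger g$ has an orthogonal projector as its Gram matrix, and $g=\Gamma^{1/2}\psi$.

For a consistent plant with residual $D$, put $\Theta=[\langle d_i,\psi_j\rangle]$. The reproducing property and Bessel's inequality give
$$\frac{\partial d}{\partial x}(x)=D\mathsf K_0^{-1}J_{\mathsf K}+\Theta\Gamma^{1/2},\qquad D\mathsf K_0^{-1}D^\top+\Theta\Theta^\top\preceq N.\tag{17}$$
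Conversely, let a residual $D$ and a matrix $\Theta$ satisfy the inequality in (17). Then $d=D\mathsf K_0^{-1}(\mathsf K(x_i,\cdot))_i+\Theta\psi$ defines a consistent plant that satisfies the identity in (17).

(a) Let $\mathcal F$ consist of the pairs
$$(A_DJ+D\mathsf K_0^{-1}J_{\mathsf K}+\Theta\Gamma^{1/2},\ G_D).$$
Here $D$ is a residual, $(D,\Theta)$ satisfies the inequality in (17), and $(J,J_{\mathsf K},\Gamma)$ ranges over the closure of its values on $\mathcal X$. That closure is compact because $0\preceq\Gamma\preceq\Gamma_0$, so $\mathcal F$ is compact. If $G_D^\top p=0$, take $a=A_D^\top p$ and $z=\Theta^\top p$. Then $\epsilon=D^\top p$ by (13), so (16), (17) and continuity give (10). Lemma 3 applies as before.

(b) Consider the enlarged data matrices
$$[X_1\mathsf K_0^{-1/2}\ \ 0],\qquad\operatorname{diag}(Z_0\mathsf K_0^{-1/2},I_n),\qquad[U_0\mathsf K_0^{-1/2}\ \ 0].$$
For these data the residual of $([A\ \Theta],B)$ is $[D\mathsf K_0^{-1/2}\ \ {-\Theta}]$. Their set $\mathcal S_N$ is therefore described by the inequality in (17), and is nonempty. Their form $q$ is the factor multiplying $\mu$ in (16).

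Suppose this factor is nonnegative at $(p,a,z)\ne0$. Then $p\ne0$. Lemma 1 and the converse construction above give a consistent plant with $A^\top p=a$, $\Theta^\top p=z$, $B^\top p=0$, and hence $D^\top p=\epsilon$. By Lemma 2, the first two terms of (16) have a nonpositive sum, which is negative at rate $\beta'$. Fact 1 completes the proof. ∎

## VI. Conclusions

Under the rank and bounded-Jacobian hypotheses of [1], we have characterized when data allow contraction in a common quadratic norm with overshoot arbitrarily close to one. Without noise, a static controller achieves overshoot one under a weaker growth bound. With noise, overshoot one can be out of reach for every controller while a periodic compensator comes arbitrarily close to it. We have not treated larger overshoots, state-dependent metrics or bandwidth limits, nor, for noisy data, norms that vary with the plant.

## Appendix

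**Fact 1** (strict S-lemma; see [20]). *Let $\phi$ and $q$ be real quadratic forms with $\phi(\xi)<0$ whenever $\xi\ne0$ and $q(\xi)\ge0$. Then $\phi+\mu q$ is negative definite for some $\mu\ge0$.*

No Slater condition is needed. If $q$ takes a positive value, apply the usual S-lemma to $\phi+\varepsilon|\xi|^2$ with $\varepsilon$ small. Otherwise the statement is Finsler's lemma.

**Fact 2** (Demidovich; see [21]). *Let $F(t,\chi)$ and its Jacobian in $\chi$ be continuous, and let $F(t,0)$ be bounded on $\mathbb R$. Suppose $\operatorname{Sym}(\frac{\partial F}{\partial\chi}\mathcal P)+\beta\mathcal P\preceq0$ everywhere, with $\mathcal P\succ0$ and $\beta>0$. Then $\dot\chi=F(t,\chi)$ has exactly one solution bounded on $\mathbb R$. This solution is globally exponentially stable, and it is periodic if $F$ is periodic in $t$.*

## References

[1] Z. Hu, C. De Persis, P. Tesi, "Enforcing contraction via data," arXiv:2401.07819.

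[2] C. De Persis, P. Tesi, "Formulas for data-driven control: stabilization, optimality, and robustness," *IEEE Trans. Autom. Control*, 2020.

[3] H. J. van Waarde, J. Eising, H. L. Trentelman, M. K. Camlibel, "Data informativity: a new perspective on data-driven analysis and control," *IEEE Trans. Autom. Control*, 2020.

[4] H. J. van Waarde, M. K. Camlibel, M. Mesbahi, "From noisy data to feedback controllers: non-conservative design via a matrix S-lemma," arXiv:2006.00870.

[5] A. Bisoffi, C. De Persis, P. Tesi, "Data-driven control via Petersen's lemma," arXiv:2109.12175.

[6] W. Lohmiller, J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, 1998.

[7] I. R. Manchester, J.-J. E. Slotine, "Control contraction metrics: convex and intrinsic criteria for nonlinear feedback design," arXiv:1503.03144.

[8] R. Shima, A. Davydov, F. Bullo, "Contractivity analysis and control design for Lur'e systems: Lipschitz, incrementally sector bounded, and monotone nonlinearities," arXiv:2503.20177.

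[9] A. Gokhale, A. V. Proskurnikov, Y. Kawano, F. Bullo, "A nonlinear separation principle via contraction theory: applications to neural networks, control, and learning," arXiv:2604.15238.

[10] H. J. van Waarde, M. K. Camlibel, "A matrix Finsler's lemma with applications to data-driven control," arXiv:2103.13461.

[11] J. Eising, J. Cortés, "Cautious optimization via data informativity," arXiv:2307.10232.

[12] H. El-Kebir, M. Ornik, "Sum-of-squares data-driven robustly stabilizing and contracting controller synthesis for polynomial nonlinear systems," arXiv:2503.07438.

[13] A. Oliveira, J. Zheng, M. Sznaier, "Convex data-driven contraction with Riemannian metrics," *IEEE Control Syst. Lett.*, 2025.

[14] J. Miller, M. Sznaier, "Data-driven gain scheduling control of linear parameter-varying systems using quadratic matrix inequalities," *IEEE Control Syst. Lett.*, 2023.

[15] M. Zamani, N. van de Wouw, R. Majumdar, "Backstepping controller synthesis and characterizations of incremental stability," arXiv:1207.0030.

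[16] H.-B. Dürr, M. S. Stanković, C. Ebenbauer, K. H. Johansson, "Lie bracket approximation of extremum seeking systems," *Automatica*, 2013.

[17] A. Scheinker, M. Krstić, "Minimum-seeking for CLFs: universal semiglobally stabilizing feedback under unknown control directions," *IEEE Trans. Autom. Control*, 2013.

[18] D. E. Miller, "A new approach to model reference adaptive control," *IEEE Trans. Autom. Control*, 2003.

[19] I. Steinwart, A. Christmann, *Support Vector Machines*, Springer, 2008.

[20] I. Pólik, T. Terlaky, "A survey of the S-lemma," *SIAM Review*, 2007.

[21] A. Pavlov, A. Pogromsky, N. van de Wouw, H. Nijmeijer, "Convergent dynamics, a tribute to Boris Pavlovich Demidovich," *Syst. Control Lett.*, 2004.
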